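\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\ud}{\underline{d}}
\newcommand{\uD}{\underline{D}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\noindent\ignorespaces}

\begin{document}

\begin{center}
{\LARGE Bounding dynamic treatment effects\\[4pt] in subgroups formed after baseline}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} {\small Under sequential selection on observables, the effect of a treatment sequence is identified in subgroups formed by baseline covariates and the first treatment. We ask what the same assumption reveals about subgroups formed later, such as those who complete a program, switch, or accumulate much training. For any number of periods and any subgroup defined by the observed data, we characterize the identified set of the counterfactual outcome distribution. The sharp bounds follow from a backward recursion that averages distribution functions over covariates and quantile functions over treatments. They yield a necessary and sufficient condition for point identification. We derive a score for the bounds that contains the weighted score of Bodory, Huber, and Laff\'ers (2022) as a special case, and give conditions for $\sqrt n$-consistency and asymptotic normality. Finally, we show that as the number of periods grows, the bounds for subgroups defined by cumulative exposure converge to Heckman's normal selection formula, although no normality is assumed. The limit depends on the subgroup only through its size, and the extreme values of the selection correlation are identified.}

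\section{Introduction}

Evaluations of multi-period programs often concern groups that do not yet exist when the program starts. An agency may want to know what two years of vocational training did for those who attended both years, or how the people who changed courses would have fared without any training. Membership in such groups depends on events that occur along the way, for example interim employment, and these events also predict the outcome.

Bodory, Huber, and Laff\'ers (2022), henceforth BHL, use double machine learning (DML) to estimate dynamic treatment effects in a subgroup $S=1$. They require $S$ to be independent of the potential outcomes given baseline covariates. For groups defined by the first treatment, this follows from their sequential conditional independence assumption. For groups formed later, it typically fails under time-varying confounding. However, their assumption is not silent about such groups. It makes the second treatment conditionally independent of \emph{every} potential outcome, including those of sequences that an individual has already left. This part of the assumption plays no role in their identification formula.

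This paper determines exactly what that part delivers. After an individual leaves the sequence of interest, later covariates may be related to the counterfactual outcome in any way, whereas later treatments add no selection of their own. We show that a single identified distribution describes how strongly membership can then depend on the counterfactual outcome. Theorem 1 gives the resulting identified set for any number of periods and any subgroup. For those who follow a given sequence, the bounds amount to sorting the counterfactual outcome against the product of the later propensity scores. Theorem 2 provides a cross-fitted estimator.

Our last result concerns long panels. Consider any subgroup defined by the path of cumulative exposure to treatment. Theorem 3 shows that the sharp bounds converge to the values implied by the selection model of Heckman (1979), with general margins as in Lee (1983), at correlations $\pm\rho$. Here $\rho^2$ is the share of the variance of exposure that is due to news in the covariates. The bivariate normal model thus emerges as the worst case in a nonparametric problem.

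The literature on treatment sequences starts with the g-formula of Robins (1986). Closest to our question are Lechner and Miquel (2010). They point out that sequential conditional independence does not in general identify effects for groups defined by a whole sequence, and they restore identification with a stronger assumption. Shpitser and Pearl (2009) give graphical conditions for identifying effects on the treated. When identification fails, one can apply the trimming argument of Horowitz and Manski (1995) and Lee (2009). We show that the resulting bounds are generally not sharp: in the simulation design of BHL, the identified interval has 38\% of their length. To our knowledge, sharp bounds were not available even for the twice treated in two periods.

Recent work on sharp longitudinal bounds addresses other parameters. Tan (2025) and Alvarez and Ferrando (2026) allow for unobserved confounding. Ohnishi (2026) bounds population and principal effects in two periods under latent ignorability. Vikstr\"om, Ridder, and Weidner (2018) study transitions among survivors. Shahn (2026) bounds the value of an oracle strategy and, like us, couples counterfactual branches recursively.

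We borrow several tools. Fan, Sherman, and Shum (2014) rearrange propensity score weights against outcomes in a data combination problem. D'Haultf\oe uille, Gaillac, and Maurel (2021) use the convex order to characterize conditional means that are compatible with given margins. Our Lemma 1 is a standard fact on comonotone sums, see Dhaene et al.\ (2002). The estimator combines the cross-fitting of Chernozhukov et al.\ (2018) with dual representations of bounds, as in Ji, Lei, and Spector (2023) and Dorn, Guo, and Kallus (2025). The proof of Theorem 3 uses a martingale construction from the work of Eldan (2015) on Gaussian noise stability.

Section 2 derives the identified set and Section 3 treats estimation. Section 4 studies long panels. Section 5 evaluates the bounds in the design of BHL, and Section 6 concludes. All proofs are in the appendix.

\section{Definition of subgroup effects and identification}

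We observe $W=(X_0,D_1,X_1,\dots,D_T,X_T)$ with law $P$. The treatments $D_t$ take values in $\{0,\dots,Q\}$, $Q\ge1$. The covariates $X_t$ are random vectors, and the outcome $Y$ is a component of $X_T$. Write
\[
H_t=(X_0,D_1,\dots,X_{t-1}),\qquad G_t=(H_t,D_t),\qquad H_{T+1}=G_{T+1}=W
\]
for the histories just before and just after treatment $t$. The propensity scores are $p_t(j|H_t)=\Pr(D_t=j|H_t)$. Each sequence $\ud=(d_1,\dots,d_T)$ has an integrable potential outcome $Y(\ud)$, which equals $Y$ when $\uD=(D_1,\dots,D_T)$ equals $\ud$.

The subgroup indicator $S$ is an arbitrary binary function of $W$, with $s=\Pr(S=1)>0$. The parameters of interest are $E[Y(\ud)|S=1]$ and
\[
\Delta=E[Y(\ud^*)-Y(\ud)\,|\,S=1],\qquad \ud^*\ne\ud .
\]
For $T=2$, the following conditions are Assumptions 1--3 of BHL.

\head{Assumption 1 (sequential conditional independence):}
$Y(\ud)\perp D_t\,|\,H_t$ for all $\ud$ and all $t$.

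\head{Assumption 2 (common support):}
$p_t(j|H_t)>0$ almost surely, for all $j$ and all $t$.

\medskip
A \emph{completion} is a joint law of $W$ and the potential outcomes under which $W\sim P$, $Y=Y(\uD)$, and Assumption 1 holds. The identified set of a parameter is its range over all completions.

For a law $\lambda$ on the real line, $\lambda^{-1}$ is its left-continuous quantile function, and $\delta_x$ is the point mass at $x$. The expectation of a random law is the corresponding mixture. We write $\lambda\preceq\lambda'$ if $\int f\,d\lambda\le\int f\,d\lambda'$ for all convex $f$, that is, if $\lambda'$ is a mean-preserving spread of $\lambda$.

Fix $\ud$. Let $\tau$ be the first period with $D_t\ne d_t$, and let $\tau=T+1$ if there is none. On $\{\tau\ge t\}$, the g-formula gives the law of $Y(\ud)$ conditional on $H_t$:
\begin{equation}\label{F}
F_{T+1}=\delta_Y,\qquad F_t=E[F_{t+1}\,|\,H_t,D_t=d_t].
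\end{equation}
The new ingredient is a second recursion, for membership. Start from $\Lambda_{T+1}=\Gamma_{T+1}=\delta_S$ and define laws on $[0,1]$, for $t=T,\dots,1$, by
\begin{equation}\label{rec}
\Gamma_t=E[\Lambda_{t+1}\,|\,G_t],\qquad
\Lambda_t^{-1}(u)=E[\Gamma_t^{-1}(u)\,|\,H_t],\quad 0<u<1 .
\end{equation}
The first step averages distribution functions over the covariate $X_t$. The second averages quantile functions over the treatment $D_t$. The mean of $\Gamma_t$ is $\Pr(S=1|G_t)$. The next theorem shows that the spread of $\Gamma_\tau$ is the largest possible dispersion of this probability across values of the counterfactual outcome.

\head{Theorem 1}
Let Assumptions 1 and 2 hold.
\begin{enumerate}
\item[(a)] A measurable function $r$ satisfies $r(G_\tau,Y(\ud))=\Pr(S=1|G_\tau,Y(\ud))$ in some completion if and only if, almost surely,
\begin{equation}\label{cx}
\text{the law of } r(G_\tau,V) \text{ under } V\sim F_\tau \text{ is } \preceq\Gamma_\tau .
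\end{equation}
Hence the identified set for the distribution of $Y(\ud)$ given $S=1$ consists of the laws $s^{-1}E[r(G_\tau,y)F_\tau(dy)]$ with $r$ satisfying \eqref{cx}.

\item[(b)] The identified set for $E[Y(\ud)|S=1]$ is $[\Psi^-_{\ud},\Psi^+_{\ud}]$, where
\begin{equation}\label{bounds}
\Psi^-_{\ud}=\frac1s\,E\int_0^1F_\tau^{-1}(1-u)\,\Gamma_\tau^{-1}(u)\,du,\qquad
\Psi^+_{\ud}=\frac1s\,E\int_0^1F_\tau^{-1}(u)\,\Gamma_\tau^{-1}(u)\,du .
\end{equation}

\item[(c)] The identified set for $\Delta$ is $[\Psi^-_{\ud^*}-\Psi^+_{\ud},\ \Psi^+_{\ud^*}-\Psi^-_{\ud}]$.
\end{enumerate}

The completions constructed for (a) and (b) in Appendix A.2 are sequentially randomized experiments. In them, each $D_t$ is independent of all potential covariates and outcomes jointly, given $H_t$. This stronger assumption therefore cannot improve (a) or (b). Nor can it improve (c) if one of the two means is point identified.\footnote{Otherwise it can. Let $T=2$ and $Q=1$, with no baseline covariates, $D_1$ a fair coin, $S=D_2$, and $Y=p_2(1|H_2)$ nondegenerate in both first-period arms. Neither mean is identified. Yet joint independence gives $2s\Delta=E[Y(1,1)^2]-E[Y(0,0)^2]$ for $\ud^*=(1,1)$ and $\ud=(0,0)$, because the terms $E[Y(1,1)Y(0,0)]$ from the two arms cancel.}

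The trimming bounds use only $F_\tau$ and the share $\Pr(S=1|G_\tau)$. They equal \eqref{bounds} with $\Gamma_\tau$ replaced by the Bernoulli law of the same mean. That law is a mean-preserving spread of $\Gamma_\tau$, so the trimming interval always contains ours.

\head{Corollary 1}
Let Assumptions 1 and 2 hold.
\begin{enumerate}
\item[(a)] Let $S=I\{\uD=\ud^*\}$, and let $k$ be the first period in which $\ud$ and $\ud^*$ differ. Only histories with $D_t=d_t^*$ for all $t\le k$ contribute to \eqref{bounds}. For these, $\Gamma_\tau$ is the law of $\prod_{t>k}p_t(d^*_t|H_t)$ when, starting from $G_k$, the treatments are held at $\ud^*$ and the covariates follow their conditional laws under $P$. If $k<T$ and $F_k$ is nondegenerate with positive probability, both bounds are strictly tighter than the trimming bounds.

\item[(b)] For general $S$, the mean $E[Y(\ud)|S=1]$ is point identified if and only if, for almost every value of $G_\tau$, either $F_\tau$ is a point mass or
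\[
\Pr(S=1|H_{t+1})=\Pr(S=1|G_t)\quad\text{for all }\tau\le t\le T
\]
holds with conditional probability one.
\end{enumerate}

Part (b) says that covariates arriving after the departure from $\ud$ must carry no news about membership. This covers all functions of $(X_0,D_1)$. It also covers the group taking some course in the second year, if $X_1$ predicts which course is taken but not whether one is taken.

As an instance of (a), take two binary treatments, $S=D_1D_2$, and $\ud=(0,0)$. With $\pi=p_2(1|H_2)$,
\begin{equation}\label{two}
\Psi^+_{\ud}=\frac1s\,E\Big[p_1(1|X_0)\int_0^1F^{-1}_{Y(0,0)|X_0}(u)\,F^{-1}_{\pi|X_0,D_1=1}(u)\,du\Big].
\end{equation}
The width of the bounds is governed by the variation of $\pi$ given $X_0$. If Assumption 1 also holds for a subvector of $X_1$, using that subvector replaces $\pi$ by a conditional mean of $\pi$ and can only narrow them. Controls that predict treatment without being confounders can thus cost identifying power as well as precision.

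The quantile step in \eqref{rec} matters when several treatment paths lead into the subgroup. Let $T=3$, $d_1=0$, and $S=I\{D_1=1,D_3=D_2\}$. Let $D_2$ and $X_2$ be fair coins independent of the past, and let $D_3=X_2$ with probability $0.9$ at every history. Among those with $D_1=1$, the probability of membership is $1/2$ whatever the covariates. Nevertheless, $\Gamma_1$ is uniform on $\{0.1,0.9\}$. The reason is that the association between $X_2$ and $Y(\ud)$ may change sign with $D_2$.

\section{Estimation of the bounds with K-fold cross-fitting}

Let $Y\in[0,1]$, so that $Y=\int_0^1I\{Y>y\}\,dy$. We treat $\Psi^+=\Psi^+_{\ud}$. The lower bound is one minus the upper bound for $1-Y$.

The nuisance parameters are functions $q_t(y,H_t)\in[0,1]$ for $t\le T+1$ and bounded functions $c_t(y,G_t)$ for $t\le T$, with $c_0=0$. For every $y$, they solve
\begin{align}
E[q_{t+1}|G_t]&=q_t\quad(1\le t\le T), & q_{T+1}&=I\{Y>y\}\ \text{ if }\uD=\ud,\label{primal}\\
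E[c_t|H_t]&=c_{t-1}\quad(1\le t\le T), & q_{T+1}\,(S-c_T)&=(S-c_T)_+\ \text{ if }\uD\ne\ud.\label{dual}
\end{align}
Appendix A.4 constructs a solution when the propensity scores are bounded away from zero. In it, $q_t$ is $\Pr(Y(\ud)>y|H_t)$ in the completion attaining $\Psi^+$, and $c_t$ is the Lagrange multiplier of Assumption 1 in period $t$. Our score is
\begin{equation}\label{score}
\psi(W,q,c)=\int_0^1\Big[S\,q_{T+1}-\sum_{t=1}^Tc_t\,(q_{t+1}-q_t)\Big]dy .
\end{equation}
If $S$ is a function of $(X_0,D_1)$, one may take
\[
c_t=S-\Pr(S=1|X_0)\prod_{j\le t}\frac{I\{D_j=d_j\}}{p_j(d_j|H_j)},\qquad t\ge1 .
\]
For $T=2$, $\psi/s$ is then the weighted score of BHL.

\head{Algorithm 1: Estimation of $\Psi^+$}
The input is an i.i.d.\ sample $W_1,\dots,W_n$ and a fixed $K\ge2$.
\begin{enumerate}
\item Divide the sample into $K$ folds of equal size.
\item For each fold, estimate a solution of \eqref{primal}--\eqref{dual} from the other folds, and call it $(\hat q,\hat c)$.
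\item For each $i$ in the fold, compute $\hat\psi_i=\psi(W_i,\hat q,\hat c)$.
\item Report $\hat\Psi^+=\sum_i\hat\psi_i\big/\sum_iS_i$.
\end{enumerate}

In what follows, expectations hold the fitted functions fixed, and $\|f\|^2=E\int_0^1f^2dy$. Two kinds of error matter:
\[
e_t=E[\hat q_{t+1}|G_t]-\hat q_t,\qquad R=E\int_0^1(q_{T+1}-\hat q_{T+1})(S-c_T)\,dy .
\]
The first is a regression error. The second is the excess risk in a classification problem.

\head{Assumption 3 (boundedness and accuracy of the nuisance estimates):}
There are constants $\epsilon,C>0$ such that the following holds in every fold.
\begin{enumerate}
\item[(a)] $Y\in[0,1]$, $p_t(j|H_t)\ge\epsilon$, $\hat q_t\in[0,1]$, $|\hat c_t|\le C$, and $\hat q_{T+1}=I\{Y>y\}$ if $\uD=\ud$.
\item[(b)] For some fixed solution $(q,c)$, all $\|\hat q_t-q_t\|$ and $\|\hat c_t-c_t\|$ are $o_P(1)$, and
\[
R+\sum_{t=1}^T\|\hat c_t-c_t\|\,\|e_t\|=o_P(n^{-1/2}).
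\]
\end{enumerate}

\head{Theorem 2}
Let Assumptions 1, 2, and 3(a) hold.
\begin{enumerate}
\item[(a)] Under Assumption 3(b), $\sqrt n(\hat\Psi^+-\Psi^+)$ converges in law to a centered normal with variance $E[(\psi(W,q,c)-S\Psi^+)^2]/s^2$.
\item[(b)] Suppose instead that $E[\hat c_t|H_t]=\hat c_{t-1}$ for all $t$, with $\hat c_0=0$, and that $\hat q_{T+1}=I\{S>\hat c_T\}$ if $\uD\ne\ud$. Then $E[\psi(W,\hat q,\hat c)]\ge s\Psi^+$, however poor the estimates are.
\end{enumerate}

When the propensity scores are known, the condition on $\hat c$ in (b) can be enforced by recentering. Misspecification then only makes the bound conservative.

Assumption 3(b) is a high-level condition, which we verify for the twice treated in \eqref{two}. Let $p=p_1(1|X_0)$, $\mu=\Pr(Y>y|X_0,X_1,D_1=D_2=0)$, and $\nu=E[\mu|X_0,D_1=0]$. Let $\kappa(y,X_0)\in[0,1]$ solve $\Pr(\pi>\kappa|X_0,D_1=1)=\nu$. The integrand of \eqref{score} becomes
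\begin{equation}\label{score2}
D_1\big[I\{\pi>\kappa\}(D_2-\kappa)+\kappa\nu\big]
+\frac{(1-D_1)\,p\,\kappa}{1-p}\Big[\mu-\nu+\frac{(1-D_2)(I\{Y>y\}-\mu)}{1-\pi}\Big].
\end{equation}
For a binary outcome nothing depends on $y$, and no integration is needed.

\head{Corollary 2}
Let Assumption 1 hold with $Y\in[0,1]$ and $p,\pi\in[\epsilon,1-\epsilon]$. Let $\pi$ have a uniformly bounded density given $X_0$ and $D_1=1$. Suppose that $\hat p,\hat\pi\in[0,1-\epsilon]$, that $\hat\mu,\hat\nu,\hat\kappa\in[0,1]$, and that
\[
\|\hat p-p\|+\|\hat\mu-\mu\|+\|\hat\nu-\nu\|+\|\hat\kappa-\kappa\|+\|\hat\pi-\pi\|_\infty=o_P(n^{-1/4}).
\]
Then the conclusion of Theorem 2(a) holds for the estimator based on \eqref{score2}.

\section{Evaluation of exposure-based subgroups in long panels}

With many periods, subgroups are naturally described by how much treatment was received and when. We consider a sequence of models with $T\to\infty$, each with an arbitrary target sequence $\ud$. Let $N_T(u)$, $u\in[0,1]$, be a continuous path computed from $W$. The leading example interpolates the centered and scaled number of treated periods up to time $uT$. The fluctuations of exposure have two sources: news $a_t$ in the covariates and surprises $b_t$ in the treatments.

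\head{Assumption 4 (long panel):}
The constants $\epsilon$ and $\rho$ and the set $\mathcal E$ below do not depend on $T$.
\begin{enumerate}
\item[(a)] $p_t(j|H_t)\ge\epsilon>0$ and $\sup_TE[Y(\ud)^2]<\infty$.
\item[(b)] There are functions $a_t$ of $H_{t+1}$ and $b_t$ of $G_t$ with $E[a_t|G_t]=E[b_t|H_t]=0$ and $|a_t|,|b_t|\le\varepsilon_T\to0$, such that
\[
\sup_u\Big|N_T(u)-\sum_{t\le uT}(a_t+b_t)\Big|=o_P(1).
\]
\item[(c)] For some $\rho\in(0,1)$ and every $u\in[0,1]$, in mean square,
\[
\sum_{t\le uT}E[a_t^2|G_t]\to u\rho^2,\qquad\sum_{t\le uT}E[b_t^2|H_t]\to u(1-\rho^2).
\]
\item[(d)] $S=I\{N_T\in\mathcal E\}$ for a Borel set $\mathcal E\subset C[0,1]$ that has Wiener measure $s_\infty\in(0,1)$ and a boundary of Wiener measure zero.
\end{enumerate}

For example, let the covariates before period $T$ be i.i.d.\ and independent of the past, and let $D_t$ be binary with propensity score $p(X_{t-1})$. Then $b_t$ is proportional to $D_t-p(X_{t-1})$, $a_t$ is proportional to $p(X_t)-E[p(X_t)]$ for $t<T$, and
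\[
\rho^2=\mathrm{Var}(p(X_{t-1}))/\mathrm{Var}(D_t)
\]
is the $R^2$ of the propensity score. Markov models with feedback are covered as well.\footnote{Let $(X_{t-1},D_t)$ be a homogeneous irreducible chain on a finite set, with treatment probabilities depending on $X_{t-1}$. Let $f_t=f(X_{t-1},D_t)$ solve the Poisson equation $f_t-E[f_{t+1}|G_t]=D_t-\bar D$, where $\bar D$ is the stationary mean. Up to a factor of order $T^{-1/2}$, take $b_t=f_t-E[f_t|H_t]$ and $a_t=E[f_{t+1}|H_{t+1}]-E[f_{t+1}|G_t]$, with $a_T=0$. Then (b) follows by telescoping. Condition (c) follows from the ergodic theorem, provided both limiting variances are positive.} Condition (d) allows for exposure above a threshold, exposure within a band, or more exposure early than late. Apart from the moment condition in (a), the outcome is unrestricted. If baseline covariates have a persistent effect on exposure, the assumption should be read within a stratum of $X_0$.

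Let $\Phi$ and $\phi$ denote the standard normal distribution function and density.

\head{Theorem 3}
Let Assumptions 1, 2, and 4 hold, and put $z=\Phi^{-1}(1-s_\infty)$. As $T\to\infty$,
\begin{equation}\label{limit}
E\int_0^1\Big[\Gamma_\tau^{-1}(u)-\Phi\Big(\frac{\rho\,\Phi^{-1}(u)-z}{\sqrt{1-\rho^2}}\Big)\Big]^2du\to0 .
\end{equation}
Consequently, if $(\xi,\zeta)$ is standard bivariate normal with correlation $\rho$ and independent of $W$,
\begin{equation}\label{heck}
\Psi^\pm_{\ud}=E\big[F_\tau^{-1}(\Phi(\pm\xi))\,\big|\,\zeta>z\big]+o(1).
\end{equation}

\medskip
Equation \eqref{heck} is a selection model with a probit selection equation and a normal copula. If the laws $F_\tau$ are normal with standard deviation $\sigma_\tau$, where $\sigma_{T+1}=0$, it reduces to the inverse Mills ratio formula
\[
\Psi^\pm_{\ud}=E[Y(\ud)]\pm\rho\,E[\sigma_\tau]\,\frac{\phi(z)}{1-\Phi(z)}+o(1).
\]
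The trimming bounds converge to \eqref{heck} with $\rho=1$. In the normal case, Assumption 1 therefore multiplies the limiting width by $\rho$. It is perhaps unexpected that the shape of $\mathcal E$ is irrelevant. A central band of exposure admits as much selection bias as an upper tail of the same size. The mechanism is the one in the last example of Section 2.

\section{Numerical illustration}

In the simulation design of BHL, the bounds can be computed analytically. The design is
\begin{gather*}
Y=D_1+D_2+X_0'\beta+X_1'\beta+U_0,\\
D_1=I\{X_0'\beta+U_1>0\},\qquad D_2=I\{0.3D_1+X_0'\beta+X_1'\beta+U_2>0\},
\end{gather*}
with standard normal errors and $\beta_i=0.4/i^4$. The vectors $X_0$ and $X_1$ are centered normal with covariances $0.5^{|i-j|}$, and we take the two vectors and the three errors to be independent. Each index $X_t'\beta$ has variance $\sigma^2\approx0.172$.

Consider the effect of $(1,1)$ versus $(0,0)$ on the twice treated, whose true value is 2. Put $v=X_0'\beta$ and $\omega^2=1+\sigma^2$. Then $F_1=N(v,\omega^2)$. On $\{D_1=1\}$, $\Gamma_1$ is the law of $\Phi(0.3+v+\sigma\xi)$ with $\xi$ standard normal. The identity $E[\xi\,\Phi(x+\sigma\xi)]=(\sigma/\omega)\phi(x/\omega)$ gives the endpoints of the identified set as
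\[
2+\frac{\sigma^2}{\omega}\,m\ \pm\ \sigma m,\qquad
m=\frac{E[\Phi(v)\,\phi((0.3+v)/\omega)]}{E[\Phi(v)\,\Phi((0.3+v)/\omega)]}\approx0.543 .
\]
The trimming interval has the same center and half-length $\omega m$. The two intervals are approximately $[1.86,2.31]$ and $[1.50,2.67]$. The ratio of their lengths is exactly $\sigma/\omega\approx0.38$.

\section{Conclusion}

Sequential conditional independence carries information about every subgroup defined by the data, and recursion \eqref{rec} extracts all of it. The resulting bounds collapse to the weighted effects of BHL for groups formed by baseline covariates and the first treatment. For exposure-based groups in long panels, they approach Heckman's formula. Our identification results hold for any number of periods. On the estimation side, we verified the rate condition from standard learning rates only for the twice treated, and we did not study inference when $T$ grows with $n$.

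\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alvarez, A., and S. E. Ferrando (2026): ``Sharp causal bounds for dynamic treatment regimes,'' arXiv:2609.06397.
\item Bodory, H., M. Huber, and L. Laff\'ers (2022): ``Evaluating (weighted) dynamic treatment effects by double machine learning,'' \emph{Econometrics Journal}, 25; arXiv:2012.00370.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018): ``Double/debiased machine learning for treatment and structural parameters,'' \emph{Econometrics Journal}, 21.
\item Dhaene, J., M. Denuit, M. J. Goovaerts, R. Kaas, and D. Vyncke (2002): ``The concept of comonotonicity in actuarial science and finance: theory,'' \emph{Insurance: Mathematics and Economics}, 31.
\item D'Haultf\oe uille, X., C. Gaillac, and A. Maurel (2021): ``Rationalizing rational expectations: characterizations and tests,'' \emph{Quantitative Economics}, 12.
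\item Dorn, J., K. Guo, and N. Kallus (2025): ``Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding,'' \emph{Journal of the American Statistical Association}, 120.
\item Durrett, R., and S. I. Resnick (1978): ``Functional limit theorems for dependent variables,'' \emph{Annals of Probability}, 6.
\item Eldan, R. (2015): ``A two-sided estimate for the Gaussian noise stability deficit,'' \emph{Inventiones Mathematicae}, 201.
\item Fan, Y., R. Sherman, and M. Shum (2014): ``Identifying treatment effects under data combination,'' \emph{Econometrica}, 82.
\item Heckman, J. J. (1979): ``Sample selection bias as a specification error,'' \emph{Econometrica}, 47.
\item Horowitz, J. L., and C. F. Manski (1995): ``Identification and robustness with contaminated and corrupted data,'' \emph{Econometrica}, 63.
\item Ji, W., L. Lei, and A. Spector (2023): ``Model-agnostic covariate-assisted inference on partially identified causal effects,'' arXiv:2310.08115.
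\item Lechner, M., and R. Miquel (2010): ``Identification of the effects of dynamic treatments by sequential conditional independence assumptions,'' \emph{Empirical Economics}, 39.
\item Lee, D. S. (2009): ``Training, wages, and sample selection: estimating sharp bounds on treatment effects,'' \emph{Review of Economic Studies}, 76.
\item Lee, L.-F. (1983): ``Generalized econometric models with selectivity,'' \emph{Econometrica}, 51.
\item Leskel\"a, L., and M. Vihola (2017): ``Conditional convex orders and measurable martingale couplings,'' \emph{Bernoulli}, 23.
\item Ohnishi, Y. (2026): ``Sharp bounds for population and principal effects under latent sequential ignorability,'' arXiv:2610.14330.
\item Robins, J. M. (1986): ``A new approach to causal inference in mortality studies with a sustained exposure period,'' \emph{Mathematical Modelling}, 7.
\item Shahn, Z. (2026): ``As good as it gets: bounds for oracle time-varying treatment strategies,'' arXiv:2608.03133.
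\item Shpitser, I., and J. Pearl (2009): ``Effects of treatment on the treated: identification and generalization,'' \emph{Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence}.
\item Tan, Z. (2025): ``Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies,'' \emph{Biometrika}, 112; arXiv:2308.15725.
\item Vikstr\"om, J., G. Ridder, and M. Weidner (2018): ``Bounds on treatment effects on transitions,'' \emph{Journal of Econometrics}, 205.
\end{list}}

\appendix
\numberwithin{equation}{section}
\bigskip
\noindent\textbf{\LARGE Appendix}

\section{Proofs}

\subsection{Auxiliary results}

We fix regular versions of all conditional laws. For a law $\lambda$ on $[0,1]$, put
\[
L_\lambda(c)=\int(x-c)_+\,\lambda(dx),
\]
and adopt the conventions $\lambda^{-1}(0)=0$ and $\lambda^{-1}(1+)=1$. Recall that $\lambda\preceq\lambda'$ if and only if the means agree and $L_\lambda\le L_{\lambda'}$ on $[0,1]$.

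We use Strassen's theorem in the measurable form of Leskel\"a and Vihola (2017). If two probability kernels with finite means satisfy $\lambda_g\preceq\lambda'_g$ for all $g$, there is a kernel giving, for each $g$, a joint law of $(Z,Z')$ with $Z\sim\lambda_g$, $Z'\sim\lambda'_g$, and $E[Z'|Z]=Z$.

\head{Lemma 1}
Let $\lambda_0,\dots,\lambda_Q$ be laws on $[0,1]$, let $(p_j)$ be a probability vector, and let $\lambda^{-1}=\sum_jp_j\lambda_j^{-1}$.
\begin{enumerate}
\item[(i)] If real numbers $c_j$ satisfy $\sum_jp_jc_j=c$, then $L_\lambda(c)\le\sum_jp_jL_{\lambda_j}(c_j)$. For $c\in[0,1]$, equality holds for some such $c_j\in[0,1]$ that depend measurably on $c$, the $p_j$, and the $\lambda_j$.
\item[(ii)] If random variables $Z_j$ have laws $\preceq\lambda_j$, then $\sum_jp_jZ_j$ has law $\preceq\lambda$.
\end{enumerate}

\noindent\textbf{Proof.} (i) Integrate
\[
(\lambda^{-1}(v)-c)_+\le\sum_jp_j(\lambda_j^{-1}(v)-c_j)_+
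\]
over $v\in(0,1)$. For equality, let $u=\lambda([0,c])$, so that $\lambda^{-1}(u)\le c\le\lambda^{-1}(u+)$. Set $c_j=(1-\alpha)\lambda_j^{-1}(u)+\alpha\lambda_j^{-1}(u+)$, with the smallest $\alpha\in[0,1]$ for which $\sum_jp_jc_j=c$. All differences $\lambda_j^{-1}(v)-c_j$ are nonpositive for $v\le u$ and nonnegative for $v>u$. The display is therefore an equality.

(ii) The means agree. With the $c_j$ just constructed,
\[
E\Big(\sum_jp_jZ_j-c\Big)_+\le\sum_jp_jE(Z_j-c_j)_+\le\sum_jp_jL_{\lambda_j}(c_j)=L_\lambda(c).\qquad\square
\]

\head{Lemma 2}
Let $k\le T$, and let $c_k\in[0,1]$ be a function of $G_k$. If $c_t$, $k<t\le T$, are bounded functions of $G_t$ with $E[c_t|H_t]=c_{t-1}$, then
\[
L_{\Gamma_k}(c_k)\le E[(S-c_T)_+\,|\,G_k].
\]
Equality holds for some such sequence with values in $[0,1]$.

\medskip\noindent\textbf{Proof.} By \eqref{rec} and Lemma 1(i), for $k<t\le T$,
\[
L_{\Gamma_{t-1}}(c_{t-1})=E[L_{\Lambda_t}(c_{t-1})|G_{t-1}]\le E[L_{\Gamma_t}(c_t)|G_{t-1}].
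\]
Equality holds if the values $c_t(H_t,j)$ are chosen as in Lemma 1(i). Iterate, and use $L_{\Gamma_T}(c_T)=E[(S-c_T)_+|G_T]$. $\square$

\subsection{Proof of Theorem 1}

Write $V=Y(\ud)$. In any completion, the law of $V$ given $(H_t,D_t=j)$ does not depend on $j$. Backward induction in \eqref{F} then shows that on $\{\tau\ge t\}$, the law of $V$ is $F_t$, both given $H_t$ and given $G_t$. In particular, $V$ has law $F_\tau$ given $G_\tau$.

\head{Part (a), necessity.}
In a given completion, let $m_t=E[S|H_t,V]$ and $r_t(G_t,V)=E[S|G_t,V]$. We show by backward induction that the law of $m_t$ given $H_t$ is $\preceq\Lambda_t$, and that the law of $r_t$ given $G_t$ is $\preceq\Gamma_t$. For $t=T+1$, both variables equal $S$.

Since $r_t=E[m_{t+1}|G_t,V]$, Jensen's inequality and the induction hypothesis give, for convex $f$,
\[
E[f(r_t)|G_t]\le E[f(m_{t+1})|G_t]\le E\Big[\int f\,d\Lambda_{t+1}\,\Big|\,G_t\Big]=\int f\,d\Gamma_t .
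\]
By Assumption 1, $m_t=\sum_jp_t(j|H_t)\,r_t(H_t,j,V)$. By Assumptions 1 and 2, the variable $r_t(H_t,j,V)$ has the same law given $H_t$ as given $(H_t,D_t=j)$. We have just shown that this law is $\preceq\Gamma_t(H_t,j)$. Lemma 1(ii) completes the induction, and taking $t=\tau$ gives \eqref{cx}.

\head{Part (a), sufficiency.}
Let $r$ satisfy \eqref{cx}. On $\{\tau=T+1\}$, the condition says that $r(W,Y)=S$, as required. We construct a completion in four steps. Every draw uses a new independent uniform variable, and every treatment $D_t$ is drawn from $p_t(\cdot|H_t)$.

\emph{Step 1: the path under $\ud$.} Draw $X^\circ_0,\dots,X^\circ_T$ from the successive conditional laws under $P$, with the treatments held at $\ud$. Let $V$ be the outcome component of $X_T^\circ$. Given $X_0^\circ,\dots,X^\circ_{t-1}$, the law of $V$ is $F_t$.

\emph{Step 2: up to departure.} Generate $W$ forward in time, setting $X_t=X_t^\circ$ for $t<\tau$. This gives $G_\tau$ its law under $P$. Suppose that $\tau=k\le T$. The treatments so far have used only the recorded history, so $V$ has law $F_k$ given $G_k$. By \eqref{cx} and Strassen's theorem, we can draw $Z_k$ given $(G_k,r(G_k,V))$ such that
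\begin{equation}\label{start}
Z_k\,|\,G_k\sim\Gamma_k,\qquad E[Z_k|G_k,V]=r(G_k,V).
\end{equation}

\emph{Step 3: after departure.} Let $k\le t\le T$, and suppose that $Z_t\,|\,G_t\sim\Gamma_t$. Given $G_t$, consider auxiliary independent variables $X'\sim P(X_t\in\cdot\,|G_t)$ and $U'$ uniform on $(0,1)$. Put $Z'=\Lambda_{t+1}^{-1}(U')$, where $\Lambda_{t+1}$ is evaluated at the history $(G_t,X')$. By \eqref{rec}, $Z'\,|\,G_t\sim\Gamma_t$.

Draw $(X_t,U_{t+1})$ from the conditional law of $(X',U')$ given $(G_t,Z')$, evaluated at $Z'=Z_t$. Given $G_t$, the triples $(X_t,U_{t+1},Z_t)$ and $(X',U',Z')$ then have the same law. Hence $X_t$ has its correct law given $G_t$, the variable $U_{t+1}$ is uniform given $H_{t+1}$, and
\begin{equation}\label{link}
Z_t=\Lambda_{t+1}^{-1}(U_{t+1})\quad\text{almost surely}.
\end{equation}
If $t<T$, draw $D_{t+1}$ and set $Z_{t+1}=\Gamma_{t+1}^{-1}(U_{t+1})$. Since $U_{t+1}$ is still uniform given $G_{t+1}$, we have $Z_{t+1}\,|\,G_{t+1}\sim\Gamma_{t+1}$, and the step can be repeated.

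By \eqref{rec} and \eqref{link}, the mean of $Z_{t+1}$ given everything drawn before $D_{t+1}$ is $Z_t$. For $t=T$, \eqref{link} says that $Z_T=S$. Together with \eqref{start}, this yields $E[S|G_k,V]=r(G_k,V)$. Moreover, $W\sim P$.

\emph{Step 4: the other sequences.} Let $\mathcal U$ collect the uniform variables used for all draws other than treatments. Define the potential covariates and outcome of any sequence by running the construction with the same $\mathcal U$ and the treatments forced to that sequence. Then $Y=Y(\uD)$ and $Y(\ud)=V$. All potential variables are functions of $\mathcal U$, and $D_t\perp\mathcal U\,|\,H_t$. So Assumption 1 holds, even jointly.

\head{Part (b).}
Let $r$ satisfy \eqref{cx}, and take $Z_\tau$ as in \eqref{start}, with $Z_{T+1}=S$. Then
\[
E[SV]=E[r(G_\tau,V)V]=E[Z_\tau V].
\]
Given $G_\tau$, the two factors on the right have laws $\Gamma_\tau$ and $F_\tau$. The Hardy--Littlewood rearrangement inequality gives the bounds \eqref{bounds}.

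For attainment, let $U$ be uniform and independent of $G_\tau$, and define
\[
r^+(G_\tau,y)=E[\Gamma_\tau^{-1}(U)\,|\,G_\tau,\,F_\tau^{-1}(U)=y].
\]
Define $r^-$ in the same way with $F_\tau^{-1}(1-U)$. Both satisfy \eqref{cx} by Jensen's inequality, and they attain $\Psi^+_{\ud}$ and $\Psi^-_{\ud}$. Their convex combinations also satisfy \eqref{cx} and give all values in between.

\head{Part (c).}
The interval contains $\Delta$ by (b). Conversely, take any two completions. Draw $W$ from $P$. Given $W$, draw $Y(\ud^*)$ according to the first completion and, independently, all other potential outcomes according to the second. Each requirement on a completion involves only $W$ and one potential outcome, so the result is a completion. Any two values from (b) are thus attained simultaneously. $\square$

\subsection{Proof of Corollary 1}

(a) Once a treatment differs from $\ud^*$, we have $\Gamma_t=\delta_0$. Along $\ud^*$, the quantile step in \eqref{rec} therefore multiplies the quantile function of $\Gamma_t(H_t,d_t^*)$ by $p_t(d_t^*|H_t)$. The mixture step integrates over the next covariate. Backward induction gives the stated law.

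If $k<T$, this law is concentrated on $(0,1)$. Let $m$ be its mean. Given $G_k$, the upper trimming integral exceeds the one in \eqref{bounds} by
\[
\int_0^1\big[F_k^{-1}(u)-F_k^{-1}(1-m)\big]\big[I\{u>1-m\}-\Gamma_k^{-1}(u)\big]du,
\]
because the second factor integrates to zero. The integrand is nonnegative and the second factor never vanishes. So the integral is positive unless $F_k$ is a point mass. For the lower bound, apply this to $-Y$.

(b) The two integrals in \eqref{bounds} differ by
\[
\int_{1/2}^1\big[F_\tau^{-1}(u)-F_\tau^{-1}(1-u)\big]\big[\Gamma_\tau^{-1}(u)-\Gamma_\tau^{-1}(1-u)\big]du .
\]
Both factors are nonnegative and nondecreasing. The difference is therefore zero if and only if $F_\tau$ or $\Gamma_\tau$ is a point mass. A mixture is a point mass if and only if almost all its components equal that point mass. A quantile average with positive weights is a point mass if and only if each of its components is one. Since $\Gamma_t$ and $\Lambda_{t+1}$ have means $\Pr(S=1|G_t)$ and $\Pr(S=1|H_{t+1})$, the claim follows by backward induction. $\square$

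\subsection{Proof of Theorem 2}

\head{Existence of a solution.}
Let $q_t=\Pr(V>y|H_t)$ in the completion built from $r^+$. Then \eqref{primal} follows from Assumption 1 and $Y=Y(\uD)$.

On $\{\tau=k\le T\}$, put $c_k=\Gamma_k^{-1}(1-q_k)$ and continue with the sequence that gives equality in Lemma 2. It remains to define $c_t(H_t,d_t)$ on $\{\tau\ge t\}$. We do so successively for $t=1,\dots,T$ by solving $\sum_jp_t(j|H_t)\,c_t(H_t,j)=c_{t-1}$. These values are bounded because $p_t\ge\epsilon$. This gives the first part of \eqref{dual}.

On $\{\tau=k\le T\}$, the definition of $r^+$ and Lemma 2 yield
\[
E[q_{T+1}S|G_k]=\int_{1-q_k}^1\Gamma_k^{-1}(u)\,du=c_kq_k+L_{\Gamma_k}(c_k)=c_kq_k+E[(S-c_T)_+|G_k].
\]
Furthermore, $E[q_{t+1}c_t|G_t]=q_tc_t$ and $E[q_tc_t|H_t]=q_tc_{t-1}$, so that $E[q_{T+1}c_T|G_k]=q_kc_k$. Thus $q_{T+1}(S-c_T)$ and $(S-c_T)_+$ have the same mean given $G_k$. The former never exceeds the latter, so they are equal. This proves \eqref{dual}. By construction, $E\int_0^1Sq_{T+1}\,dy=s\Psi^+$.

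\head{Bias of the score.}
Let $(q,c)$ be any solution. Summation by parts gives
\begin{equation}\label{parts}
\psi(W,\hat q,c)=\int_0^1\Big[\hat q_{T+1}(S-c_T)+\sum_{t=1}^T\hat q_t\,(c_t-c_{t-1})\Big]dy .
\end{equation}
The sum has mean zero by \eqref{dual}, so $E[\psi(W,\hat q,c)]-E[\psi(W,q,c)]=-R$. Using \eqref{score} to replace $c$ by $\hat c$, we obtain
\begin{equation}\label{bias}
E[\psi(W,\hat q,\hat c)]-E[\psi(W,q,c)]=-R-\sum_{t=1}^TE\int_0^1(\hat c_t-c_t)\,e_t\,dy .
\end{equation}
The integrand of $R$ is zero if $\uD=\ud$, and it is nonnegative otherwise by \eqref{dual}. If $(\hat q,\hat c)$ is a second solution, then all $e_t$ vanish and the left side of \eqref{bias} is at most zero. By symmetry, it equals zero. Hence $E[\psi(W,q,c)]=s\Psi^+$ for every solution.

\head{Part (a).}
Condition on the data outside a given fold, and consider the average of $\psi(W_i,\hat q,\hat c)-\psi(W_i,q,c)$ over that fold. Its conditional mean is $o_P(n^{-1/2})$ by \eqref{bias}, the Cauchy--Schwarz inequality, and Assumption 3(b). Its conditional variance is $o_P(n^{-1})$, because all nuisance estimates are bounded and consistent. By Chebyshev's inequality,
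\[
\hat\Psi^+-\Psi^+=\frac{n^{-1}\sum_i\big(\psi(W_i,q,c)-S_i\Psi^+\big)+o_P(n^{-1/2})}{n^{-1}\sum_iS_i}.
\]
The central limit theorem and Slutsky's lemma give the result.

\head{Part (b).}
Apply \eqref{parts} with $\hat c$ in place of $c$, once to $\hat q$ and once to $q$. In both cases the sum has mean zero, so
\[
E[\psi(W,\hat q,\hat c)]=E\int_0^1\hat q_{T+1}(S-\hat c_T)\,dy\ge E\int_0^1q_{T+1}(S-\hat c_T)\,dy=E[\psi(W,q,\hat c)].
\]
By \eqref{primal} and \eqref{score}, the right side equals $s\Psi^+$. $\square$

\subsection{Proof of Corollary 2}

Take $q_1=\nu$. On $\{D_1=1\}$, take
\[
q_2=q_3=I\{\pi>\kappa\},\qquad c_1=\kappa,\qquad c_2=\kappa+D_2-\pi .
\]
On $\{D_1=0\}$, take
\[
q_2=\mu,\qquad q_3=D_2\mu+(1-D_2)I\{Y>y\},\qquad c_1=-\frac{p\kappa}{1-p},\qquad c_2=c_1\frac{1-D_2}{1-\pi}.
\]
The conditional mean restrictions in \eqref{primal}--\eqref{dual} follow from the definitions. In addition, $S-c_2$ equals $\pi-\kappa$ if $D_1=1$, and zero if $\uD=(0,1)$. So this is a solution, and its score is \eqref{score2}.

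Plug the estimates into these formulas. Then Assumption 3(a) holds, and $\|\hat c_t-c_t\|=o_P(n^{-1/4})$. Let $C$ bound the density of $\pi$, and put $\eta(y,X_0)=\|\hat\pi-\pi\|_\infty+|\hat\kappa-\kappa|$.

On $\{D_1=1\}$, the event $\hat q_2\ne q_2$ implies $|\pi-\kappa|\le\eta$, which has probability at most $2C\eta$ given $G_1$. Hence $\hat q_2$ is consistent and $R\le2C\|\eta\|^2$. On the same event, $|e_1|\le2C\eta+|\hat\nu-\nu|$ and $e_2=0$.

On $\{D_1=0\}$, we have $e_1=E[\hat\mu-\mu|G_1]-(\hat\nu-\nu)$ and $e_2=(1-D_2)(\mu-\hat\mu)$. Thus $R=o_P(n^{-1/2})$ and $\|e_t\|=o_P(n^{-1/4})$, which gives Assumption 3(b). $\square$

\subsection{Proof of Theorem 3}

\head{Step 1: Reduction to a threshold.}
We construct functions $h_t$ of $H_t$ with three properties. The increments $h_ta_t$ and $h_tb_t$ are bounded by constants tending to zero, they satisfy Assumption 4(c) at $u=1$, and
\begin{equation}\label{thr}
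\Pr\Big(S\ne I\Big\{\sum_{t=1}^Th_t(a_t+b_t)>z\Big\}\Big)\to0 .
\end{equation}

Let $\mathsf B$ be a Brownian motion on $[0,1]$, and let $M_u=\Pr(\mathsf B\in\mathcal E\,|\,\mathsf B_v,\,v\le u)$. By martingale representation, $M_u=s_\infty+\int_0^u\sigma\,d\mathsf B$ for a predictable process $\sigma$. Let $\theta\le1$ be the first time at which $M$ reaches $\{0,1\}$, where it is absorbed. For $u<\theta$, define
\[
J_u=\Phi^{-1}(M_u),\qquad \ell_u=\frac{\sigma_u}{\phi(J_u)},\qquad \chi_u=\exp\Big(-\frac12\int_0^u\ell_v^2\,dv\Big),\qquad \mathsf h_u=\chi_u\ell_u .
\]
Put $\mathsf h_u=0$ for $u\ge\theta$. It\^o's formula gives $dJ=\ell\,d\mathsf B+\frac12J\ell^2du$, and hence $d(\chi J)=\mathsf h\,d\mathsf B$. Since $J_0=-z$,
\[
\int_0^u\mathsf h\,d\mathsf B=z+\chi_uJ_u,\qquad\int_0^u\mathsf h_v^2\,dv=1-\chi_u^2\qquad(u<\theta).
\]
As $u\uparrow\theta$, the stochastic integral tends to the finite limit $\zeta_0=\int_0^1\mathsf h\,d\mathsf B$. Meanwhile, $J_u\to+\infty$ on $\{\mathsf B\in\mathcal E\}$ and $J_u\to-\infty$ on the complement. So $\chi_u\to0$ and $\int_0^1\mathsf h^2=1$, which makes $\zeta_0$ standard normal. Also, $\zeta_0\ge z$ on $\{\mathsf B\in\mathcal E\}$ and $\zeta_0\le z$ on the complement. Therefore $\{\mathsf B\in\mathcal E\}=\{\zeta_0>z\}$ almost surely.

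Next choose step processes
\[
\mathsf h^m_u=\sum_if_i(\mathsf B)\,I\{u_i<u\le u_{i+1}\}\qquad\text{with}\qquad E\int_0^1(\mathsf h^m-\mathsf h)^2\to0,
\]
where each $f_i$ is a bounded continuous function of finitely many values of the path up to time $u_i$. Shrink the $f_i$ toward zero successively, by as little as is needed to ensure $\int(\mathsf h^m)^2\le1$. This preserves continuity. It changes $\mathsf h^m$ by at most $(\int(\mathsf h^m)^2-1)_+$ in squared norm, and the mean of this quantity tends to zero. After this modification, $\zeta_m=\int\mathsf h^md\mathsf B\to\zeta_0$ and $\int(\mathsf h^m)^2\to1$, both in mean square.

Let $\mathsf M_T(u)=\sum_{t\le uT}(a_t+b_t)$. The array $b_1,a_1,b_2,a_2,\dots$ consists of uniformly small martingale differences, and the sum of its conditional variances up to period $uT$ converges to $u$. These conditions imply weak convergence of $\mathsf M_T$ to $\mathsf B$ (Durrett and Resnick, 1978). By Assumption 4(b), $(\mathsf M_T,N_T)$ converges weakly to $(\mathsf B,\mathsf B)$.

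For fixed $m$, put $h_t=f_i(\mathsf M_T)$ for $u_iT<t\le u_{i+1}T$. This is a bounded function of $H_t$. By continuous mapping and Assumption 4(d), the pair $(S,\sum_th_t(a_t+b_t))$ converges in law to $(I\{\zeta_0>z\},\zeta_m)$. The upper limit of the probability in \eqref{thr} is thus at most $\Pr(|\zeta_0-z|\le|\zeta_m-\zeta_0|)$. Applying Assumption 4(c) on each interval $(u_i,u_{i+1}]$ gives
\[
E\Big(\sum_th_t^2E[a_t^2|G_t]-\rho^2\Big)^2\to\rho^4\,E\Big(\int_0^1(\mathsf h^m)^2-1\Big)^2,
\]
and likewise for $b_t$. All these limits vanish as $m\to\infty$. Letting $m$ grow slowly enough with $T$ proves the claim. From now on we rename $h_ta_t$ and $h_tb_t$ as $a_t$ and $b_t$, and call their bound $\varepsilon_T$.

\head{Step 2: Separating the two sources of variation.}
Fix $k$, and put $A=\sum_{t\ge k}a_t$ and $B=\sum_{t>k}b_t$. Let $A^*$ and $B^*$ be independent centered normals with variances $\rho^2$ and $1-\rho^2$. Call $f$ smooth if it is bounded and has four bounded continuous derivatives. We claim that for smooth $f$,
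\begin{equation}\label{rep}
f(A)=E[f(A^*)]+\sum_{t\ge k}\alpha_ta_t+o_{L^2}(1),\qquad f(B)=E[f(B^*)]+\sum_{t>k}\beta_tb_t+o_{L^2}(1).
\end{equation}
Here $\alpha_t$ is a function of $G_t$, $\beta_t$ is a function of $H_t$, and both are bounded by $\sup|f'|$.

To see this, let $w(x,v)=E[f(x+\sqrt v\,\xi)]$ for $v\ge0$. Then $w_v=w_{xx}/2$, and $w_{xx}$, $w_{xxx}$, and $w_{vv}$ are bounded. Put
\[
v_t=E[a_t^2|G_t],\qquad A_t=\sum_{j=k}^ta_j,\qquad\omega_t=\Big(\rho^2-\sum_{j=k}^tv_j\Big)_+,\qquad\bar v_t=\omega_{t-1}-\omega_t\in[0,v_t].
\]
Taylor's theorem, with derivatives evaluated at the $G_t$-measurable point $(A_{t-1},\omega_t)$, gives
\[
w(A_t,\omega_t)-w(A_{t-1},\omega_{t-1})=w_xa_t+\tfrac12w_{xx}(a_t^2-v_t)+O\big(v_t-\bar v_t+\varepsilon_Ta_t^2+\varepsilon_T^2v_t\big).
\]
Sum over $t=k,\dots,T$. The second terms form a martingale with variance $O(\varepsilon_T^2)$. By the same bound, $\sum_ta_t^2$ is bounded in $L^2$. Both $\sum_t(v_t-\bar v_t)$ and $\omega_T$ are at most $|\sum_tv_t-\rho^2|$, which tends to zero in $L^2$. Finally, $w(0,\rho^2)=E[f(A^*)]$ and $w(A,\omega_T)=f(A)+O(\omega_T)$. This proves the first part of \eqref{rep}, with $\alpha_t=w_x$. The second part follows in the same way, with $E[b_t^2|H_t]$ in place of $v_t$ and $1-\rho^2$ in place of $\rho^2$.

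Now let $n_t$, $t>k$, be any bounded functions of $G_t$ with $E[n_t|H_t]=0$. The terms $\alpha_ta_t$ and $n_j$ are martingale increments at different steps of the filtration generated by $G_k,H_{k+1},G_{k+1},\dots$. Hence
\begin{equation}\label{orth}
\sum_{t\ge k}\alpha_ta_t\ \text{ and }\ \sum_{t>k}n_t\ \text{ are centered and uncorrelated given }G_k .
\end{equation}
With $n_t=\beta_tb_t$, \eqref{rep} and \eqref{orth} show that, for smooth $f_1$ and $f_2$,
\[
E[f_1(A)f_2(B)|G_k]\to E[f_1(A^*)]\,E[f_2(B^*)]\quad\text{in }L^1 .
\]
Take sines and cosines, and apply L\'evy's continuity theorem. Then $(A,B)$ converges in law to $(A^*,B^*)$, also conditionally on any sequence of $G_k$-measurable events whose probabilities stay away from zero. It follows that
\begin{equation}\label{clt}
E[g(A,B)|G_k]\to E[g(A^*,B^*)]\quad\text{in probability}
\end{equation}
for every bounded, almost everywhere continuous $g$. Indeed, if this failed along a subsequence, we could condition on the events where the left side is too large, or too small, by a fixed amount.

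The terms omitted from $A+B$ add up to at most $2k\varepsilon_T$ in absolute value. Therefore \eqref{thr} also gives $\Pr(S\ne I\{A+B>z\})\to0$.

\head{Step 3: The limit of $\Gamma_k$.}
Let $S^*=I\{A^*+B^*>z\}$, and let $\Gamma^*$ be the law of $E[S^*|A^*]$. Its quantile function is the one in \eqref{limit}. Fix $c\in(0,1)$, and choose $x$ with $\Pr(B^*>z-x)=c$. Then
\begin{equation}\label{both}
L_{\Gamma^*}(c)=E\big[I\{A^*>x\}(S^*-c)\big]=E\big[(S^*-I\{B^*>z-x\})_+\big].
\end{equation}
The first equality holds because $E[S^*|A^*]>c$ exactly when $A^*>x$. The second uses independence and the fact that $S^*-I\{B^*>z-x\}$ is nonnegative when $A^*>x$ and nonpositive otherwise.

Fix $\eta>0$. For an upper bound, choose a smooth $f$ with $E[f(B^*)]=c$ and $E|f(B^*)-I\{B^*>z-x\}|\le\eta$. A steep, suitably shifted logistic function will do. With $\beta_t$ from \eqref{rep}, put $c_t=c+\sum_{k<j\le t}\beta_jb_j$. This sequence is admissible in Lemma 2, and $c_T=f(B)+o_{L^2}(1)$. By \eqref{clt} and \eqref{both},
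\[
L_{\Gamma_k}(c)\le E[(S-f(B))_+|G_k]+o_P(1)\le L_{\Gamma^*}(c)+\eta+o_P(1).
\]

For a lower bound, take the sequence with $c_k=c$ and values in $[0,1]$ that gives equality in Lemma 2. Choose a smooth $f$ with values in $[0,1]$ and $E|f(A^*)-I\{A^*>x\}|\le\eta$. Apply \eqref{rep}, and then \eqref{orth} with $n_t=c_t-c_{t-1}$. Since $|c_T|\le1$, we obtain $E[f(A)c_T|G_k]=c\,E[f(A^*)]+o_P(1)$. Hence
\begin{align*}
L_{\Gamma_k}(c)\ge E[f(A)(S-c_T)|G_k]&=E[f(A^*)(S^*-c)]+o_P(1)\\
&\ge L_{\Gamma^*}(c)-\eta+o_P(1).
\end{align*}
Thus $L_{\Gamma_k}(c)\to L_{\Gamma^*}(c)$ in probability for every $c\in(0,1)$.

\head{Step 4: The limit of the bounds.}
The laws on $[0,1]$ form a compact space under the $L^2$ distance between quantile functions. The values $L_\lambda(c)$ at rational $c\in(0,1)$ are continuous in $\lambda$ and determine it. Step 3 and boundedness therefore give
\[
E\int_0^1\big[\Gamma_k^{-1}(u)-(\Gamma^*)^{-1}(u)\big]^2du\to0
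\]
for every fixed $k$. By Assumption 4(a), $\Pr(\tau>k)\le(1-\epsilon)^k$ for $k\le T$. This proves \eqref{limit}.

Finally, $s\to s_\infty$, and $E\int_0^1F_\tau^{-1}(u)^2du=E[Y(\ud)^2]$ is bounded. By the Cauchy--Schwarz inequality, replacing $(s,\Gamma_\tau)$ by $(s_\infty,\Gamma^*)$ in \eqref{bounds} changes the bounds by $o(1)$. Since $(\Gamma^*)^{-1}(\Phi(\xi))=\Pr(\zeta>z|\xi)$, the substitution $u=\Phi(\xi)$ gives \eqref{heck}. $\square$

\end{document}
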